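# How Narrow Can a ReLU Network for Exact Maximum Flow Computation Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hertrich and Sering showed that ReLU networks of polynomial size compute maximum flows exactly. Their networks have constant width, but rely on connections between distant hidden layers. We determine what happens without such connections, when every neuron may still read the whole input and feed the output. For graphs with $n$ nodes and every width $w$ between $C\log n$ and $n$, the smallest possible size is
$$2^{\Theta(\log n+\log^2(n/w))}.$$
Thus polynomial size is possible if and only if $w\ge n/2^{O(\sqrt{\log n})}$. The lower bound is unconditional, allows arbitrary depth and real weights, and holds already for the flow value. In contrast, constant width and polynomial size suffice for the value of a minimum spanning tree. Moreover, once comparisons are allowed, a constant number of real variables suffices to compute maximum flows in polynomially many steps.

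## 1 Introduction

Neural networks (NNs) with rectified linear unit (ReLU) activations can be viewed as algorithms on real numbers. They form affine combinations and maxima, but they cannot branch, and they compute continuous piecewise linear (CPWL) functions. Hertrich and Sering [8] showed that this is enough for two classical problems. On graphs with $n$ nodes and $m$ arcs, size $O(n^3)$ suffices for the value of a minimum spanning tree, and size $O(m^2n^2)$ with width $O(1)$ suffices for a maximum flow.

The bound on the width depends on a convention: in [8], a neuron may use the output of any earlier neuron. Under this convention every network can be arranged with one neuron per layer. Width becomes a resource when hidden layers are connected only to their successors, since it then limits how many real numbers the computation can remember. Measured this way, the maximum flow algorithm of [8] gives width $O(n^2)$.

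We ask how far this can be reduced. Call an NN *layered* if each hidden neuron reads only the preceding hidden layer and the input, while the outputs may read everything. Access to the input rules out the trivial obstruction that a narrow first layer discards information. It corresponds to the read-only input tape of space complexity. A formal definition is given in Section 3. All logarithms are binary.

### 1.1 Our Main Results

Our first theorem shows that narrow networks for maximum flows must have superpolynomial size.

**Theorem 1.** *For every $n\ge 3$ there is a directed graph with $n$ nodes such that, for $1\le w\le n$, every layered NN of width at most $w$ that maps the arc capacities to the maximum flow value has size at least*
$$2^{\ell^2/8-O(\ell+1)},\qquad\text{where }\ell=\log(n/w).$$
*For $w\le n/\log n$, the same holds for a graph with $O(n)$ arcs and $\ell=\log\frac{n}{w\log n}$.*

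The value is a linear function of the flow, so the bound also applies to networks that output a flow. Our second theorem shows that the exponent has the right order.

**Theorem 2.** *There is a constant $C$ with the following property. For every simple directed graph with $n$ nodes and every $w$ with $C\log n\le w\le n$, some layered NN of width at most $w$ and size at most $n^C\,2^{C\log^2(n/w)}$ maps every nonnegative capacity vector to a maximum $s$-$t$-flow.*

Size $\Omega(n)$ is necessary at any width (Lemma 8), so the two theorems give the trade-off stated in the abstract. For example, width $n/\log^{100}n$ permits polynomial size, whereas at width $n^{0.99}$ the optimal size is $n^{\Theta(\log n)}$.

The other problem studied in [8] behaves differently.

**Theorem 3.** *For every connected graph, a layered NN of constant width and polynomial size maps the edge weights to the value of a minimum spanning tree.*

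### 1.2 Discussion of the Results

**Comparison-Based Branchings.** The results of [8] show that maximum flows need no branchings if only the number of operations is counted. This changes when memory is counted too. With a conditional assignment, $O(1)$ real variables and polynomially many steps suffice (Proposition 7). Without it, Theorem 1 shows that polynomially many steps require $n^{1-o(1)}$ variables.

**Time–Space Trade-Offs.** Barnes, Buss, Ruzzo, and Schieber [3] decide directed connectivity in polynomial time and space $n/2^{\Theta(\sqrt{\log n})}$. Edmonds, Poon, and Achlioptas [6] proved nearly matching lower bounds in a model that moves pebbles through the graph. We obtain the same threshold, but space is now a number of reals, and nothing is assumed about what they represent. One real can store any number of bits, so counting memory states gives no bound here.

**Exact and Approximate Computation.** Lu et al. [12] asked what it costs to make a network narrow and proved a polynomial lower bound. Vardi, Yehudai, and Shamir [19] showed that for approximation on a bounded domain, width linear in the input dimension costs only a polynomial factor. They pack many rounded numbers into one. Their exact construction, in contrast, is exponential in the depth of the given network. Theorem 1 concerns exact computation, and its proof uses capacities of very different magnitudes. It makes no claim about approximation.

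**Uniformity.** The networks of Theorem 2 have rational weights of polynomial encoding length. We choose some of them by the probabilistic method and do not claim an efficient deterministic construction.

### 1.3 Further Related Work

Without a bound on the width, polynomial size is now known in great generality. Kolman, Koreček, and Tiwary [10] obtain it for every family of integral polytopes with a polynomial-time optimization algorithm. Concurrent results of Barez and of Black, Hertrich, Kober, Loho, and Stargalla are described in [10, Section 1.3]. We use two devices that appear in these works: bits represented at a variable scale, and a majority over shifted roundings. Storing a bit string in one neuron goes back at least to Siegelmann and Sontag [16]. The flow algorithm behind Theorem 2 follows the variable-fixing and contraction methods of Tardos [18] and Orlin [14]. Our contribution there is to run it without storing the node imbalances.

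Size lower bounds for exact computation are known, for instance, at bounded depth [15], for tropical circuits with positive scalars [9], and, by counting, for non-explicit matroids [4]. Our lower bound has the outline of Subbotovskaya's shrinkage argument for Boolean formulas [17]. Where she fixes random variables, we pass to a small neighborhood of a random point.

## 2 Algorithms and Proof Overview

**The Lower Bound.** Consider a network with $2N$ nodes that carry supplies and demands. Match these nodes in pairs and give the matching edges capacities far larger than all other numbers. Each pair then acts as a single node, and we obtain the same problem on $N$ nodes. Moving supply within a pair does not affect the answer.

Now cut the NN into blocks that each read at most $q$ linear forms of the supplies, where $w\ll q\ll N$. Near a generic point, the entire NN responds linearly to moves within pairs. If the matching is random, such moves can cancel nearly everything that a given block reads. The block can therefore be simulated with about $w+q^2/N$ reads instead of $q$. Halving the instance thus reduces the number of reads by a large factor, and we can halve it $\Omega(\log(n/w))$ times.

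**The Upper Bound.** We remove capacity and nonnegativity constraints one at a time. A constraint that can be removed is identified from a few leading digits of the current data. Arcs without constraints form a growing forest. The only real numbers to remember are the imbalances of its trees.

We store the imbalances of large trees and recompute those of small trees from their merge history. The smaller tree is always merged into the larger one, so this recursion has depth $O(\log(n/w)+1)$. The obstacle is that an NN can use a bit only to switch numbers of comparable or smaller magnitude. Old merges may involve numbers far larger than the current ones. We therefore record each merge at its own magnitude, and show how many such records fit into one variable.

## 3 Max-Affine Arithmetic Programs with Few Variables

### 3.1 Layered Networks and Programs

A *layered NN* with input $x$ has hidden layers
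$$h_i=\max\{0,A_i(h_{i-1},x)\}\in\mathbb R^{n_i},\qquad i=1,\dots,D,$$
where the $A_i$ are affine maps and $h_0$ is empty. Its output is an affine function of $(x,h_1,\dots,h_D)$. Its *width* is $\max_i n_i$ and its *size* is $\sum_i n_i$.

We describe networks by a sequential form of the *Max-Affine Arithmetic Programs* (MAAPs) of [8]. Such a program has read-only inputs and $r$ working variables, initially zero, and executes a fixed sequence of steps. A step either emits a variable as an output or overwrites a variable with the maximum of two affine functions of the inputs and variables. We write
$$\operatorname{clip}(y;a,b)=\min\{b,\max\{a,y\}\}.$$

**Lemma 4.** *A MAAP with $r$ variables and $T$ steps can be simulated by a layered NN of width at most $2r+1$ and size at most $(2r+1)T$.*

*Proof.* Layer $i$ contains the positive and negative parts of all variables before step $i$. If that step computes $\max\{p,q\}$, the layer also contains $\max\{0,p-q\}$. The values after the step are then affine in this layer and the input. ∎

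### 3.2 Computing with a Constant Number of Variables

In the next two lemmas, a list of $P$ numbers is not stored. Instead, each entry is recomputed by a subroutine whenever it is needed.

**Lemma 5.** *The $k$-th largest entry of a list $\mu_1,\dots,\mu_P$ can be computed with $O(1)$ additional variables and $O(P^2)$ steps and subroutine calls.*

*Proof.* We use an identity of Ogryczak and Tamir [13]. For every $y$, the number $ky+\sum_i\max\{0,\mu_i-y\}$ is at least the sum of the $k$ largest entries, with equality when $y$ is the $k$-th largest. Minimizing over $y\in\{\mu_1,\dots,\mu_P\}$ in two nested loops gives that sum. Subtract the corresponding sum for $k-1$. ∎

Call nonnegative numbers $\mu_1,\dots,\mu_P$ *separated* if $\mu_i\ge3\mu_j$ or $\mu_j\ge3\mu_i$ whenever $i\ne j$. Their order may depend on the input, and several of them may be zero.

**Lemma 6.** *Let $\mu_1,\dots,\mu_P$ be separated, and let a variable hold $Z=\sum_j\beta_j\mu_j$ with $\beta\in\{0,1\}^P$. For any fixed $i$, the product $\beta_i\mu_i$ can be computed with $O(1)$ additional variables and $O(P^3)$ steps and subroutine calls.*

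*Proof.* Let $\nu_1\ge\dots\ge\nu_P$ be the sorted list, available through Lemma 5. Working on a copy of $Z$, perform for $k=1,\dots,P$
$$t_k\leftarrow\operatorname{clip}(2Z-\nu_k;0,\nu_k),\qquad Z\leftarrow Z-t_k.$$
Since $\sum_{j>k}\nu_j\le\nu_k/2$, induction shows that $t_k$ is $\nu_k$ times the bit belonging to that entry. During the loop, accumulate
$$\sum_k\max\{0,\ t_k-2|\nu_k-\mu_i|\}.$$
The term belonging to entry $i$ equals $\beta_i\mu_i$. For any other entry, separation gives $|\nu_k-\mu_i|\ge2\nu_k/3$, so its term vanishes. ∎

A *tape at scale* $\lambda\ge0$ consists of two variables holding $\lambda$ and $\sum_i\beta_i3^{-i}\lambda$, for polynomially many bits $\beta_i$. It supports the following operations with $O(1)$ variables and polynomially many steps.

- **Reading and writing.** Lemma 6 returns the scaled bit $\lambda\beta_i$. Given a scaled bit $\lambda\beta'$, an affine update overwrites $\beta_i$ with $\beta'$.
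- **Computing.** The NAND of two scaled bits is $\lambda-\min\{\lambda\beta,\lambda\beta'\}$. Hence any Boolean circuit of polynomial size, and so any polynomial-time algorithm, can be run on the tape.
- **Gating.** If $\beta=0$ or $|y|\le2\lambda$, then $\beta y=\operatorname{clip}(y;-2\lambda\beta,2\lambda\beta)$.
- **Rescaling.** For $0\le\lambda'\le2\lambda$, the tape can be copied to scale $\lambda'$, because $\lambda'\beta=\min\{\lambda',2\lambda\beta\}$.

### 3.3 The Effect of Branchings

**Proposition 7.** *Extend MAAPs by the instruction $\operatorname{sel}(p,y)$, which returns $y$ if $p>0$ and $0$ otherwise. Then $O(1)$ variables and polynomially many steps suffice to compute a maximum flow.*

*Proof.* The Edmonds–Karp algorithm [5] performs polynomially many additions, subtractions, and comparisons. Each number it uses is therefore an integer combination of the capacities $c_a$, with coefficients of polynomial length. Keep these coefficients on a tape at scale $1$ and run the algorithm there. To evaluate a combination, add up terms $\operatorname{sel}(\beta,\pm2^jc_a)$ for suitable tape bits $\beta$. A comparison then needs only $\operatorname{sel}(\cdot,1)$. ∎

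## 4 Narrow Neural Networks for Minimum Spanning Trees

*Proof of Theorem 3.* Let $x_{(1)}\le\dots\le x_{(m)}$ be the sorted edge weights and put $\lambda_k=x_{(k+1)}-x_{(k)}$. Let $\kappa_k$ be the number of components of the spanning subgraph formed by the edges of weight at most $x_{(k)}$. Kruskal's algorithm selects exactly $\kappa_k-1$ edges heavier than $x_{(k)}$. Hence the optimal value is
$$(n-1)x_{(1)}+\sum_{k=1}^{m-1}\lambda_k(\kappa_k-1).$$

We accumulate this sum term by term. Lemma 5 provides $x_{(k)}$ and $\lambda_k$. For each edge $e$, the number $\operatorname{clip}(x_e-x_{(k)};0,\lambda_k)$ is the bit "$x_e>x_{(k)}$" at scale $\lambda_k$. Write these bits on a fresh tape, compute $\kappa_k-1$ in unary, and add up the resulting scaled bits. Lemma 4 completes the proof. ∎

## 5 A Lower Bound for Maximum Flows

### 5.1 The Instances

A *connector* between disjoint node sets $A$ and $B$ of equal size is an undirected graph that contains, for every bijection $\pi\colon A\to B$, node-disjoint paths joining each $a\in A$ to $\pi(a)$. The complete bipartite graph is a connector. If $|A|=N$ is a power of two, the Beneš network is a connector with $O(N\log 2N)$ nodes and edges; see [11, Section 3.2].

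We define undirected graphs $H_k$ with sets $T_k$ of $2^k$ *terminals*. The graph $H_0$ is a single terminal. To obtain $H_{k+1}$, add a set $B$ of $2^k$ new terminals and a connector between $T_k$ and $B$ that shares only the nodes $T_k$ with $H_k$. Put $T_{k+1}=T_k\cup B$.

For $b\in\mathbb R^{T_k}$ and edge capacities $c\ge0$, let
$$F_k(b,c)=\min_{S\subseteq V(H_k)}\big(b(S\cap T_k)+c(\delta(S))\big),$$
where $\delta(S)$ is the set of edges with exactly one end in $S$.

Let $G_k$ arise from $H_k$ by replacing each edge with two opposite arcs of the same capacity. Add nodes $s$ and $t$ and, for each terminal $v$, an arc $sv$ of capacity $1$ and an arc $vt$ of capacity $1+b_v$. For $\|b\|_\infty\le1$, the max-flow min-cut theorem shows that the maximum flow value is
$$2^k+F_k(b,c).\tag{1}$$

### 5.2 Scanners

We prove the bound in a stronger model, in which only access to $b$ has a cost. An *$(r,q)$-scanner* starts from a constant $h_0\in\mathbb R^r$ and performs steps
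$$h_i(b,c)=\Phi_i\big(h_{i-1}(b,c),\,U_ib,\,c\big)\in\mathbb R^r,\qquad i=1,\dots,K.$$
Here $\Phi_i$ is any CPWL map and $U_i$ is a linear map of rank at most $q$. The *cost* is $\sum_i\operatorname{rank}U_i$. The scanner *computes* $F_k$ if the first coordinate of $h_K$ equals $F_k(b,c)$ plus a fixed affine function of $b$, for all sufficiently small $(b,c)$ with $c\ge0$.

By (1), a layered NN of width $w$ for the maximum flow value of $G_k$ yields a $(w+1,q)$-scanner for $F_k$, for every $q\ge w$. Its state consists of a running sum of contributions to the output, together with the current layer. Its cost is at most the size of the NN.

**Lemma 8.** *Every scanner for $F_k$ has cost at least $2^k$.*

*Proof.* Otherwise some $y\ne0$ lies in the kernel of every $U_i$. Then $h_K(\tau y,0)$ does not depend on $\tau$, so $F_k(\tau y,0)$ is affine in $\tau$ near zero. However, $F_k(b,0)=\sum_v\min\{0,b_v\}$, which gives $F_k(\tau y,0)+F_k(-\tau y,0)=-|\tau|\,\|y\|_1$. This is a contradiction. ∎

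### 5.3 Halving an Instance

We first show that the differences along a random matching span nearly all of any low-dimensional configuration of vectors.

**Lemma 9.** *Let $A$ and $B$ be disjoint sets of size $N$, and let vectors $(u_v)_{v\in A\cup B}$ span a space $W$ of dimension at most $q$. For a uniformly random bijection $\pi\colon A\to B$, the defect*
$$\Delta(\pi)=\dim W-\dim\operatorname{span}\{u_a-u_{\pi(a)}:a\in A\}$$
*has expectation at most $1+8q^2/N$.*

*Proof.* We reveal the pairs of $\pi$ one by one. Let $D$ be the span of the revealed differences, let $Z$ be the set of unmatched nodes, and put $W'=D+\operatorname{span}\{u_z:z\in Z\}$. At all times,
$$\Delta(\pi)\le\dim(W/W')+\dim(W'/D).\tag{2}$$
Call two nodes *congruent* if their vectors agree modulo $D$. We stop once all unmatched nodes are congruent or at least $N/2$ pairs have been revealed.

Before we stop, some $z\in Z$ is incongruent to at least half of the unmatched nodes on the other side. Otherwise any two unmatched nodes on the same side would be congruent to a common node on the other side, and all of $Z$ would be congruent. We reveal the partner $z'$ of such a node $z$. It is uniformly distributed over more than $N/2$ candidates.

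Each step increases $\dim D$ with conditional probability at least $1/2$. Hence the number $J$ of steps satisfies $\mathbb E J\le2q$.

The first term of (2) starts at zero. The old space $W'$ is spanned by the new one together with $u_{z'}$. So this term grows by at most one in a step, and it grows only if
$$u_{z'}\notin D+\operatorname{span}\{u_v:v\in Z\setminus\{z,z'\}\}.$$
For fixed $z$, the candidates $z'$ with this property have linearly independent vectors, so there are at most $q$ of them. The expected final value of the first term is therefore at most $(2q/N)\,\mathbb E J\le4q^2/N$.

When we stop, the second term of (2) is at most $1$ unless $J\ge N/2$. That event has probability at most $4q/N$ by Markov's inequality, and the term never exceeds $q$. Its expectation is thus at most $1+4q^2/N$. ∎

**Proposition 10.** *Let $r\le q\le N=2^k$. If $F_{k+1}$ has an $(r,q)$-scanner of cost $R$, then $F_k$ has an $(r,q)$-scanner of cost at most*
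$$3R\left(\frac{r+1}{q}+\frac{8q}{N}\right).$$

*Proof.* Two consecutive steps whose ranks sum to at most $q$ can be merged without increasing the cost. After doing this exhaustively, the number of steps satisfies $K\le2R/q+1\le3R/q$, where the last inequality uses Lemma 8.

For a bijection $\pi\colon T_k\to T_{k+1}\setminus T_k$, let
$$X=\operatorname{span}\{e_a-e_{\pi(a)}:a\in T_k\},\qquad\Delta_i=\operatorname{rank}U_i-\dim U_i(X),$$
where the $e_v$ are unit vectors. Applying Lemma 9 to the columns of each $U_i$, we can fix $\pi$ such that
$$\sum_i\Delta_i\le K(1+8q^2/N).\tag{3}$$

Choose disjoint paths realizing $\pi$ in the last connector, and fix a small $\tau>0$. For capacities $c$ on $H_k$, let $\hat c$ be the extension to $H_{k+1}$ that equals $\tau$ on these paths and $0$ on the other new edges. We regard $y\in\mathbb R^{T_k}$ as a vector in $\mathbb R^{T_{k+1}}$ by appending zeros.

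**Claim A.** *If $x\in X$, $y\in\mathbb R^{T_k}$, $c\ge0$, and $\|x+y\|_1<\tau$, then $F_{k+1}(x+y,\hat c)=F_k(y,c)$.*

*Proof of Claim A.* The empty set has value zero, whereas a set that cuts one of the chosen paths has positive value. We may therefore minimize over sets $S$ that cut none of the paths. Such a set never separates $a$ from $\pi(a)$, so $x$ contributes zero. Its value is that of $S\cap V(H_k)$ in the definition of $F_k(y,c)$. Conversely, every subset of $V(H_k)$ extends to such a set, since the paths are disjoint and each meets $H_k$ in one node. ∎

**Claim B.** *There are arbitrarily small $p\in X$ with the following property. For suitable linear maps $M_i\colon X\to\mathbb R^r$,*
$$h_i(p+y+x,\hat c)=h_i(p+y,\hat c)+M_ix\qquad(0\le i\le K)$$
*holds for all sufficiently small $y\in\mathbb R^{T_{k+1}}$, $x\in X$, and $c$.*

*Proof of Claim B.* The map $(b,c)\mapsto(h_i(b,\hat c))_i$ is CPWL. It is therefore affine on each closed region of some finite arrangement of affine hyperplanes. Choose $p\in X$ so that $(p,0)$ avoids every hyperplane of the arrangement that does not contain $X\times\{0\}$.

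Near $(p,0)$, only hyperplanes containing $X\times\{0\}$ are present. Hence a closed region that contains $(p+y,c)$ also contains $(p+y+x,c)$, $(p,0)$, and $(p+x,0)$. The change caused by adding $x$ is thus the same at $(p+y,c)$ as at $(p,0)$, and it is linear in $x$. ∎

We take $\tau$ so small, and then $p$ so small, that $\|p\|_1<\tau$ and the given scanner is correct at all points used below.

For each $i\ge1$, let $\Pi_i$ be a linear projection of the image of $U_i$ onto $U_i(X)$. Choose a linear map $P_i\colon\mathbb R^{T_{k+1}}\to X$ with $U_iP_i=\Pi_iU_i$. Then $U_i(I-P_i)$ has rank $\Delta_i$. Put $P_0=0$, and for $y\in\mathbb R^{T_k}$ define
$$g_i(y,c)=h_i(p+y-P_iy,\hat c).$$
Thus each step of the old scanner is evaluated at its own shifted input. For small $(y,c)$, Claim B converts one shift into the next:
$$g_i(y,c)=\Phi_i\Big(g_{i-1}(y,c)+M_{i-1}(P_{i-1}-P_i)y,\ \ U_ip+U_i(I-P_i)y,\ \ \hat c\Big).$$

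This recursion consists of two scanner steps. The first adds a linear function of $y$ to the state and has rank at most $r\le q$. The second applies $\Phi_i$ and has rank at most $\Delta_i\le q$.

By Claim A with $x=p-P_Ky$, the first coordinate of $g_K$ is $F_k(y,c)$ plus an affine function of $y$. So we have an $(r,q)$-scanner for $F_k$. By (3), its cost is at most $K(r+1+8q^2/N)$, which proves the proposition. ∎

### 5.4 Proof of Theorem 1

Consider a layered NN of width at most $w$ and size $R$ for $G_k$. Set
$$r=w+1,\qquad\sigma=\lceil\log(w+2)\rceil,\qquad j=\lfloor(k-\sigma)/2\rfloor,\qquad q=2^{\sigma+j},$$
and suppose that $j\ge1$. Setting all surplus coordinates of $b$ and $c$ to zero gives an $(r,q)$-scanner for $F_{\sigma+2j}$ of cost at most $R$.

Apply Proposition 10 with $N=2^iq$ for $i=j-1,\dots,0$. The application with index $i$ multiplies the cost by at most $3(2^{-j}+8\cdot2^{-i})\le2^{5-i}$. By Lemma 8, the final cost is at least $q\ge2^j$. Therefore
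$$R\ge2^{\,j+\sum_{i<j}(i-5)}=2^{j(j-9)/2}.$$

With complete bipartite connectors, $G_k$ has $2^k+2$ nodes. With Beneš networks, it has $O((k+1)2^k)$ nodes and arcs. In the first case we can take $k=\log n-O(1)$. In the second case we can take $k=\log(n/\log n)-O(1)$ and have $O(n)$ arcs. We pad the graph with isolated nodes. In both cases $j=\ell/2-O(1)$ for the respective $\ell$, and the bound follows. If $j<1$, then $\ell=O(1)$ and the bound is trivial. ∎

## 6 Narrow Neural Networks for Maximum Flows

### 6.1 Removing One Bound at a Time

Add a return arc $ts$ whose capacity is the sum of all capacities. Number the arcs $1,\dots,m$ with the return arc last, where we may assume $m\ge2$. Give arc $a$ the profit $2^a$. Then every cycle, with backward arcs counted negatively, has nonzero profit.

For a subset $\mathcal B$ of the $2m$ *bounds* $f_a\ge0$ and $f_a\le c_a$, let $\mathrm{LP}(\mathcal B)$ maximize the profit over all circulations satisfying $\mathcal B$. We use the standard decomposition of an arc vector into paths and cycles that conform to its signs [2, Chapter 3]. It shows that $\mathrm{LP}(\mathcal B)$ has at most one optimum, since a cycle in the difference of two optima would have zero profit.

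Let $f^*$ be the optimum with all bounds present. On the original arcs it is a maximum flow, because an augmenting path together with the return arc would have positive profit.

Call an arc *open*, *one-sided*, or *free* if two, one, or none of its bounds belong to $\mathcal B$. We maintain $\mathcal B$ and an arc vector $g$. Its *imbalance* $b_v$ is the inflow minus the outflow at $v$. The following invariants hold.

1. The circulation $f^*$ is optimal for $\mathrm{LP}(\mathcal B)$.
2. The free arcs form a spanning forest. Each tree has a root, and $b_v=0$ at all other nodes.
3. On open arcs, $g_a=0$. On one-sided arcs, $g_a$ satisfies the remaining bound with equality.

Initially all arcs are open and $g=0$. Let $d$ be the vector consisting of $b$ and the capacities of the open arcs. Put
$$\lambda=\|d\|_\infty,\qquad\varepsilon=\frac1{3m(n+m+1)}.$$

**Lemma 11.** *If $\lambda=0$, then $g=f^*$. If $\lambda>0$, then a bound in $\mathcal B$ that is not tight at $f^*$ can be found in polynomial time, given only $\mathcal B$ and rational intervals of length $\varepsilon$ containing the entries of $d/\lambda$.*

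*Proof.* The vector $f^*-g$ is the unique optimum $z(d)$ of the following residual problem. Maximize the profit of $z$, subject to net outflow $b_v$ at each node, $0\le z_a\le c_a$ on open arcs, and $z_a\ge0$ or $z_a\le0$, as appropriate, on one-sided arcs. If $d=0$, the feasible set is a cone, so $z(d)=0$.

Any other data vector $d'$ with a feasible residual problem also has a unique optimum, as the recession cone is the same. We claim that
$$\|z(d)-z(d')\|_\infty\le\|d-d'\|_1.\tag{4}$$
Write $z$ and $z'$ for the two optima and decompose $z'-z$ conformally. The paths have total weight at most $\|b-b'\|_1$.

For each cycle, optimality prevents us either from adding a small multiple of it to $z$ or from subtracting a small multiple of it from $z'$. Both moves shift coordinates towards the other solution, so no bound at zero can be the obstacle. The cycle therefore contains an open arc with $c_a=z_a<z'_a\le c'_a$ or $c'_a=z'_a<z_a\le c_a$. On this arc, $|z_a-z'_a|\le|c_a-c'_a|$. Charging each cycle to such an arc proves (4).

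Now let $\lambda>0$. Some bound has slack at least $\lambda/m$ at $z(d)$. Indeed, if $\lambda=c_a$ for an open arc, one of its bounds has slack at least $\lambda/2$. If $\lambda=|b_v|$, the net flow out of the tree of $v$ is $\pm\lambda$. Then some non-free arc has $|z_a|\ge\lambda/m$, and this is the slack of its bound at zero.

By linear programming, find a vector $d'$ in the given intervals whose residual problem is feasible, and compute $z(d')$. Such a vector exists, as $d/\lambda$ shows. By (4), applied to $d/\lambda$ and $d'$, corresponding slacks at $z(d/\lambda)=z(d)/\lambda$ and at $z(d')$ differ by at most $(n+m+1)\varepsilon=1/(3m)$. A bound with largest slack at $z(d')$ has slack at least $2/(3m)$ there. Hence it is not tight at $z(d)$. ∎

**Algorithm 1.** Repeat the following round $2m$ times, doing nothing if $\lambda=0$. Remove from $\mathcal B$ the bound given by Lemma 11, and let $a$ be its arc.

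1. If $a$ was open and lost its upper bound, leave $g$ unchanged.
2. If $a$ was open and lost its lower bound, send $c_a$ units from the root of its tail's tree through $a$ to the root of its head's tree. Use only $a$ and free arcs.
3. If $a$ became free, it joins two trees. Let $v$ be the root of the smaller one, breaking ties by index, and let $u$ be the other root. Send $b_v$ units from $v$ to $u$ along the merged tree, whose root is $u$. We say that $u$ *absorbs* $v$.

Removing a bound that is not tight preserves optimality. In case 3, the arc cannot close a free cycle, since that would make $\mathrm{LP}(\mathcal B)$ unbounded. The other invariants are immediate. A bound is removed whenever $\lambda>0$, so the algorithm ends with $\lambda=0$ and $g=f^*$.

Each round changes every $g_a$ and $b_v$ by $0$ or $\pm\xi$, where the *amount* $\xi$ is zero or an entry of $d$. At most two imbalances change. In particular, $\lambda$ at most doubles.

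### 6.2 Recomputing the Imbalances

Fix an integer $L\ge1$. A tree is *large* if it has at least $2^L$ nodes. The imbalances of large trees are kept in $\lfloor n/2^L\rfloor$ variables, called *slots*. For the other trees we use the history of the algorithm.

Let $\alpha^+_{a,u}$ and $\alpha^-_{a,u}$ be bits recording that case 2 has added $c_a$ to $b_u$ or subtracted it from $b_u$, respectively. For $1\le\rho\le L$, let the bit $\beta^\rho_{v,u}$ record that $u$ absorbed $v$ when the size of $v$'s tree was in $[2^{\rho-1},2^\rho)$. Define
$$y^0_u=\sum_a(\alpha^+_{a,u}-\alpha^-_{a,u})\,c_a,\qquad y^\rho_u=y^{\rho-1}_u+\sum_v\beta^\rho_{v,u}\,y^{\rho-1}_v.\tag{5}$$

**Lemma 12.** *From the moment a node $v$ is absorbed, its values $y^\rho_v$ never change. If $0\le\rho\le L$ and $u$ is the root of a tree with fewer than $2^{\rho+1}$ nodes, then $b_u=y^\rho_u$.*

*Proof.* A bit with second index $v$ is set only while $v$ is a root, and (5) refers only to $v$ and to nodes that $v$ has absorbed. The first statement follows by induction on $\rho$.

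For the second, use induction on the rounds. Each tree absorbed by $u$ had fewer than $2^\rho$ nodes, so it was recorded at some level $\rho'\le\rho$. Its root $v$ then had imbalance $y^{\rho'-1}_v$, and this number has not changed since. Hence (5) adds up exactly the amounts by which $b_u$ has changed. ∎

Each bit $\beta_i$ occurring in (5), including the $\alpha$-bits, multiplies a *source* $\xi_i$, which is a capacity or a value of the preceding level. Assign to each bit a constant $\gamma_i>0$, to be chosen later. Partition the bits of each level into *pages*, and for each page maintain one variable
$$Z=\sum_{i\text{ in the page}}\beta_i\gamma_i|\xi_i|.$$

When a bit is set, its source equals the amount $\xi$ of that round, and by Lemma 12 the source stays fixed afterwards. So $Z$ is maintained by adding $\gamma_i|\xi|$ at that moment.

Call a page *separated* if all its numbers $\gamma_i|\xi_i|$, including those with $\beta_i=0$, are separated. In that case Lemma 6 recovers $\beta_i|\xi_i|$, and hence
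$$\beta_i\xi_i=\operatorname{clip}(\xi_i;-\beta_i|\xi_i|,\beta_i|\xi_i|),$$
with polynomially many evaluations of the sources of the page. This works regardless of the current value of $\lambda$.

**Lemma 13.** *Suppose that all pages are separated. With suitable pages, a MAAP can compute any $y^L_u$ within either of the following bounds, which include the page variables and slots:*

*(a) $O(\log n)$ variables and $n^{O(\log n)}$ steps, for $L=\lfloor\log n\rfloor+1$;*

*(b) $O(L(n/2^L+2^L))$ variables and $2^{L^2}n^{O(1)}$ steps, for any $L$ with $2\le2^L\le n$.*

*Proof.* For (a), use one page per level and evaluate (5) recursively. Each level needs $O(1)$ variables and makes $n^{O(1)}$ calls to the preceding level. There are no large trees.

For (b), split the nodes into at most $2^L$ groups of size at most $\lceil n/2^L\rceil$. Level $0$ has one page. At each higher level, the bits $\beta^\rho_{v,u}$ with $v$ in a given group form a page. Give each level a buffer that can hold the values of one group.

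The buffer of level $0$ can be filled in $n^{O(1)}$ steps. To fill the buffer of level $\rho\ge1$ for a group $\Gamma$, go through all groups $\Gamma'$. Fill the buffer of level $\rho-1$ for $\Gamma'$ recursively. All sources of the page of $\Gamma'$ are now in memory, so its contributions to (5) for all $u\in\Gamma$ take $n^{O(1)}$ steps. When $\Gamma'=\Gamma$, also add the terms $y^{\rho-1}_u$. The number of steps satisfies $t_\rho\le2^L(t_{\rho-1}+n^{O(1)})$, which gives the claim. ∎

### 6.3 Implementation as a MAAP

Fix an arc $a_0$; we compute $f^*_{a_0}$. Let $Q$ be a sufficiently large integer, polynomial in $n$. A *seed* consists of an offset $\omega\in\{0,\dots,Q-1\}$ for each round and a constant $\gamma_i\in\{3^1,\dots,3^Q\}$ for each history bit.

In a round with offset $\omega$, we compare every entry $y$ of $d$ with the thresholds
$$\tau_j=(j+\omega/Q)\,\varepsilon\lambda,\qquad j=-1/\varepsilon-1,\dots,1/\varepsilon.$$
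The bits "$y>\tau_j$" provide the intervals for Lemma 11. The *ideal run* is Algorithm 1 with these comparisons made exactly. It does not depend on the $\gamma_i$.

A seed is *good* for a capacity vector if, in the ideal run,

- no comparison has $0<y-\tau_j<\varepsilon\lambda/Q$, and
- all pages are separated initially and after every round.

**Lemma 14.** *For each seed there is a MAAP that outputs $f^*_{a_0}$ on all inputs for which the seed is good. It obeys whichever bound of Lemma 13 is chosen.*

*Proof.* Besides the pages and slots, we store $g_{a_0}$ and a tape at scale $\lambda$. The tape holds $\mathcal B$, the rooted forest, and the assignment of large trees to slots. Initially $\lambda=\max_ac_a$.

Any entry of $d$ can be obtained by gating. We gate $c_a$ by the bit "$a$ is open". To obtain $b_v$, we gate $y^L_v$ by the bit "$v$ is the root of a tree that is not large", gate each slot by the bit "this slot belongs to $v$", and add the results. This is correct by Lemma 12.

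A round is executed as follows.

1. Write all comparison bits on the tape. For a good seed, the scaled bit "$y>\tau_j$" equals $\operatorname{clip}\big(\tfrac Q\varepsilon(y-\tau_j);0,\lambda\big)$.
2. On the tape, run the procedure of Lemma 11 and determine all discrete consequences of the round.
3. As sums of gated entries of $d$, compute the amount $\xi$ and the at most two new imbalances. These $O(1)$ numbers have absolute value at most $2\lambda$.
4. Using these numbers and gating, update $g_{a_0}$, every slot, and every page. Update the tape.
5. Evaluate all entries of the new vector $d$ and compute its norm $\lambda'$. Gating still applies because $\lambda'\le2\lambda$. Rescale the tape to $\lambda'$.

While $\lambda>0$, this reproduces the ideal run. Once $\lambda=0$, every gated value is zero, so $\lambda$ stays zero and $g_{a_0}$ no longer changes. We use $O(1)$ additional variables, polynomially many additional steps, and polynomially many calls to Lemma 13. ∎

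The next lemma removes the dependence on the seed, in the manner of Adleman [1].

**Lemma 15.** *There is a list of $n^{O(1)}$ seeds, of odd length, such that more than half of them are good for each capacity vector.*

*Proof.* Fix the capacities and choose a uniformly random seed. Given the earlier offsets, an entry $y$ violates the first condition for at most one value of the current offset. This is because each point of the grid $(\varepsilon\lambda/Q)\mathbb Z$ is a threshold for at most one offset.

Given all offsets, the sources are fixed at all times. Two numbers $\gamma_i|\xi_i|$ and $\gamma_j|\xi_j|$ then fail to be separated with probability at most $2/Q$. The total number of events of both kinds is polynomial in $n$ and independent of $Q$. For large enough $Q$, the seed is therefore good with probability at least $3/4$.

For a fixed seed, the ideal run and the test for goodness make polynomially many adaptive sign tests of linear forms in the capacities. Indeed, once earlier outcomes are fixed, each $b_v$, each $y^\rho_u$, and $\lambda$ is such a form. Over all seeds and outcomes, only $M=2^{n^{O(1)}}$ forms occur. They have at most $(2M+1)^m=2^{n^{O(1)}}$ sign patterns, by the usual bound on the number of faces of a hyperplane arrangement. The sign pattern determines which seeds are good.

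Among $k$ independent seeds, at least half are bad for a given pattern with probability at most $e^{-k/8}$, by Hoeffding's inequality [7]. A union bound over the patterns shows that some odd $k=n^{O(1)}$ suffices. ∎

### 6.4 Proof of Theorem 2

By Lemmas 14 and 15, the median of the outputs for the listed seeds equals $f^*_{a_0}$ on every nonnegative input. Lemma 5 computes this median with $O(1)$ additional variables and a polynomial factor in the number of steps. We do this for each arc in turn and apply Lemma 4. It remains to choose $L$. Let $\ell=\log(n/w)$.

If $w<n^{2/3}$, use Lemma 13(a). The width is $O(\log n)$, which is at most $w$ for large $C$. Since $\ell\ge\frac13\log n$, the size is $n^{O(\log n)}=2^{O(\ell^2)}$.

If $w\ge n^{2/3}$, use Lemma 13(b) with $L=\lceil5\ell/4\rceil+C_0$ for an integer constant $C_0$. Then
$$\frac{Ln}{2^L}\le w\,\Big(\frac{5\ell}4+C_0+1\Big)\,2^{-\ell/4-C_0}.$$
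For large $C_0$, this is an arbitrarily small fraction of $w$, uniformly in $\ell\ge0$. Moreover, $L2^L=O(n^{5/12}\log n)=o(w)$. The assumption $C\log n\le n$ lets us take $n$ large. Hence the width is at most $w$, and the size is $2^{L^2}n^{O(1)}=2^{O(\ell^2)}n^{O(1)}$. ∎

## 7 Future Research

Our bounds agree up to a constant factor in the exponent for all widths from $C\log n$ to $n$. For constant width, the lower bound $n^{\Omega(\log n)}$ remains valid, but our recursion no longer fits into memory. Does quasi-polynomial size still suffice there?

It would also be interesting to find the corresponding trade-offs for shortest paths, assignments, and matchings. All of them now have NNs of polynomial size [8, 10]. Theorems 1 and 3 show that width can tell such problems apart.

## References

1. Adleman L (1978) Two theorems on random polynomial time. In: FOCS, pp 75–83
2. Ahuja RK, Magnanti TL, Orlin JB (1993) Network Flows: Theory, Algorithms, and Applications. Prentice Hall
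3. Barnes G, Buss JF, Ruzzo WL, Schieber B (1998) A sublinear space, polynomial time algorithm for directed $s$-$t$ connectivity. SIAM Journal on Computing 27(5):1273–1282
4. Black AE, Hertrich C, Kober S, Loho G (2026) Two linear programs are better than one. arXiv:2610.15909
5. Edmonds J, Karp RM (1972) Theoretical improvements in algorithmic efficiency for network flow problems. Journal of the ACM 19(2):248–264
6. Edmonds J, Poon CK, Achlioptas D (1999) Tight lower bounds for $st$-connectivity on the NNJAG model. SIAM Journal on Computing 28(6):2257–2284
7. Hoeffding W (1963) Probability inequalities for sums of bounded random variables. Journal of the American Statistical Association 58:13–30
8. Hertrich C, Sering L (2024) ReLU neural networks of polynomial size for exact maximum flow computation. Mathematical Programming, doi:10.1007/s10107-024-02096-x; arXiv:2102.06635
9. Hertrich C, Stargalla M (2026) Tropical circuits with scalar multiplication gates. arXiv:2607.11540
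10. Kolman P, Koreček M, Tiwary HR (2026) Virtual extended formulations from efficient optimization. arXiv:2612.21167
11. Leighton FT (1992) Introduction to Parallel Algorithms and Architectures. Morgan Kaufmann
12. Lu Z, Pu H, Wang F, Hu Z, Wang L (2017) The expressive power of neural networks: a view from the width. In: NeurIPS; arXiv:1709.02540
13. Ogryczak W, Tamir A (2003) Minimizing the sum of the $k$ largest functions in linear time. Information Processing Letters 85(3):117–122
14. Orlin JB (1993) A faster strongly polynomial minimum cost flow algorithm. Operations Research 41(2):338–350
15. Safran I (2026) A depth hierarchy for computing the maximum in ReLU networks via extremal graph theory. arXiv:2601.01417
16. Siegelmann HT, Sontag ED (1995) On the computational power of neural nets. Journal of Computer and System Sciences 50(1):132–150
17. Subbotovskaya BA (1961) Realizations of linear functions by formulas using $\vee$, &, $-$. Soviet Mathematics Doklady 2:110–112
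18. Tardos É (1985) A strongly polynomial minimum cost circulation algorithm. Combinatorica 5(3):247–255
19. Vardi G, Yehudai G, Shamir O (2022) Width is less important than depth in ReLU neural networks. In: COLT; arXiv:2202.03841
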